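# The Price of Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

*Indefinite Kernels, Pontryagin Space, Minimal Residual Methods, Chebyshev Polynomials, Matrix-Vector Complexity*

## Abstract

We determine how the number of negative eigenvalues of a kernel matrix governs the cost of solving $K\alpha=y$ by iteration. Suppose that $K$ has at most $\kappa\le t$ negative eigenvalues and none above $1$, and that $\|\alpha\|\le1$. The worst residual after $t$ steps of the minimal residual method is then exactly
$$\frac1{t+1}\tan\frac{(2\kappa+1)\pi}{4(t+1)}.$$
No algorithm, even a randomized one, can save more than one matrix-vector product, and MR-II is optimal up to constants.

For condition number $c$ and accuracy $e^{-L}$, we show that the number of products needed has order $\min\{cL,\sqrt{cL(L+\kappa)}\}$. We then treat kernels with infinitely many negative eigenvalues. If the two halves of the spectrum decay as $j^{-a}$ and $j^{-b}$ with $a\le b$, the sharp rate is $t^{-(a+2)(b+1)/(b+2)}$.

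## 1. Why Count Negative Eigenvalues?

Ong et al. (2004) proposed learning in Reproducing Kernel Kreĭn Spaces (RKKS). They observed that several common kernels give *Pontryagin* spaces, whose negative part has finite dimension. Separately, they recommended the iteration MR-II for fitting an indefinite kernel to data. We ask whether the first observation helps the second: how many iterations does each negative dimension cost? Earlier work leaves this question open in several ways.

- The two extremes are classical. The residual decays as $t^{-2}$ for positive matrices and as $t^{-1}$ for arbitrary symmetric ones (Nemirovsky, 1992). With condition number $c$, the respective costs are $\sqrt c\,L$ and $cL$ products. Dereziński et al. (2026) proved these costs optimal for randomized algorithms.
- Bounds for indefinite systems usually enclose the spectrum in two intervals (de Boor & Rice, 1982; Greenbaum, 1997). They do not distinguish one negative eigenvalue from a million.
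- Outlying eigenvalues can be removed by linear factors (Axelsson & Lindskog, 1986). For $\kappa$ negative eigenvalues this gives $O(\sqrt c\,(L+\kappa\log c))$ steps. One can also compute the negative eigenspace first (Manguoglu & Mehrmann, 2018). We show that the true cost grows only as $\sqrt\kappa$.
- For positive operators with decaying eigenvalues, sharp rates are known (Velikanov & Yarotsky, 2024). An indefinite kernel has two decay rates, and we find how they combine.

Hanke (1995, Chapters 5 and 6) bounds iteration counts from above, both for positive operators and for MR-II. We have not compared with that book in detail, and it may contain special cases of the upper bounds in Section 5. To our knowledge, the exact formula and the matching bounds in terms of $\kappa$, $a$ and $b$ are new.

| | Positive | $\kappa$ negative eigenvalues | Unrestricted |
|---|---|---|---|
| Residual, operator norm $\le1$ | $t^{-2}$ | $\frac1{t+1}\tan\frac{(2\kappa+1)\pi}{4(t+1)}$ | $t^{-1}$ |
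| Residual, trace norm $\le1$ | $t^{-3}$ | $(\kappa+1)t^{-3}$ | $t^{-2}$ |
| Steps, condition number $c$ | $\sqrt c\,L$ | $\min\{cL,\sqrt{cL(L+\kappa)}\}$ | $cL$ |

*Table 1. Worst cases. The first two rows assume $2\kappa\le t$. The tangent is exact, and the other entries are orders of magnitude.*

Section 2 reduces the problem to one about finite point sets. Section 3 proves the exact formula. Section 4 treats the linear system of spline smoothing, and Section 5 treats general Kreĭn spaces. Arithmetic is exact throughout.

## 2. Minimal Residual Methods

The smallest case already shows the form of the answer.

**Example 1 (One step in the plane)** *Let $K=\operatorname{diag}(1,x)$ with $x<1$, and let $y=K\alpha$ with $\|\alpha\|=1$. By Lemma 3 below, the worst residual after one step is $|x|(1-x)/(1+x^2)$. Its maximum over $0<x<1$ is $\frac12\tan\frac\pi8$. Its maximum over $x<0$ is $\frac12\tan\frac{3\pi}8$.*

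### 2.1. Residuals

Let $K$ be a real symmetric matrix or a compact self-adjoint operator. Its *index* is the number of its negative eigenvalues, counted with multiplicity. Write $\Sigma$ for the set of nonzero eigenvalues. Write $\mathcal R_t$ for the real polynomials $r$ of degree at most $t$ with $r(0)=1$, and $T_n$ for the Chebyshev polynomials. Implied constants are absolute unless stated otherwise.

**Definition 1 (MR and MR-II)** *Step $t$ of MR, also called MINRES (Paige & Saunders, 1975), minimizes $\|y-K\alpha\|$ over $\operatorname{span}\{y,Ky,\dots,K^{t-1}y\}$. MR-II omits $y$ from this list. Each uses $t$ products with $K$, and their residual norms are*
$$\rho_t(K,y)=\min_{r\in\mathcal R_t}\|r(K)y\|,\qquad \rho^{II}_t(K,y)=\min_{r\in\mathcal R_t,\ r'(0)=0}\|r(K)y\|.$$

**Definition 2 (Worst residual)** *For $\nu\ge0$ let*
$$E_{t,\nu}(K)=\sup_{\|w\|\le1}\rho_t(K,|K|^\nu w),\qquad E_t=E_{t,1}.$$
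*When $\nu=0$, we assume that $K$ is an invertible matrix.*

The case $\nu=1$ means $y=K\alpha$ with $\|\alpha\|\le1$. The case $\nu=\frac12$ is the unit ball of the associated Hilbert space, when $K$ is decomposed by the signs of its eigenvalues. The case $\nu=0$ measures the relative residual.

### 2.2. From Iterations to Point Sets

For a set $S$ of $t+1$ nonzero reals $x_i$, which we call nodes, put
$$\ell_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i},\qquad \Lambda_\nu(S)=\sum_i\frac{|\ell_i|}{|x_i|^\nu}.$$
Lagrange interpolation gives
$$r(0)=\sum_i\ell_i\,r(x_i)\quad\text{whenever }\deg r\le t.\tag{1}$$
The following duality is classical (Greenbaum, 1979; Liesen & Tichý, 2004).

**Lemma 3** *If $|\Sigma|\le t$, then $E_{t,\nu}(K)=0$. Otherwise*
$$E_{t,\nu}(K)=\min_{r\in\mathcal R_t}\sup_{x\in\Sigma}|x|^\nu|r(x)|=\sup_{S\subset\Sigma,\ |S|=t+1}\frac1{\Lambda_\nu(S)}.$$

**Proof** The spectral theorem bounds the first quantity by the second, which vanishes if $|\Sigma|\le t$.

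Let $\tau$ be the third quantity. The sets $\{r\in\mathcal R_t:|x|^\nu|r(x)|\le\tau\}$, for $x\in\Sigma$, are closed and convex in an affine space of dimension $t$. Any $t+1$ of them have compact intersection. This intersection is nonempty, because by (1) we may prescribe $r(x_i)=|x_i|^{-\nu}\operatorname{sign}(\ell_i)/\Lambda_\nu(S)$. Helly's theorem now bounds the second quantity by $\tau$.

Finally, give $w$ the squared components $w_i^2=|\ell_i||x_i|^{-\nu}/\Lambda_\nu(S)$ along unit eigenvectors for the $x_i$. Then $\|w\|=1$. For each $r\in\mathcal R_t$, (1) and the Cauchy–Schwarz inequality give
$$1/\Lambda_\nu(S)\le\sum_iw_i^2|x_i|^\nu|r(x_i)|\le\|r(K)|K|^\nu w\|.\qquad\blacksquare$$

### 2.3. From MR to MR-II

Clearly $\rho_t^{II}\ge\rho_t$. The next proposition gives a converse on every spectrum, and also allows us to change $\nu$.

**Proposition 4** *Let $\nu,\nu'>0$, and let $j\ge\nu'/\nu$ be an integer. Then*

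1. $\rho^{II}_{2t}(K,|K|^\nu w)\le\big(2+(4/3)^\nu\big)E_{t,\nu}(K)\,\|w\|$,
2. $E_{jt,\nu'}(K)\le(4/3)^{j\nu-\nu'}E_{t,\nu}(K)^{\nu'/\nu}$.

**Proof** It suffices to find an optimal $r$ in Lemma 3 with $|r|\le(4/3)^\nu$ on $\Sigma$. Claim 1 then follows from $r(2-r)$, whose derivative vanishes at $0$. Claim 2 follows from $r^j$. The case $|\Sigma|\le t$ is trivial. For infinite $\Sigma$ we take a limit point of the polynomials obtained for finite subsets. So assume $t<|\Sigma|<\infty$.

Write $E_{t,\nu}=h^\nu$, and take an optimal $r$ and an optimal $S$. By (1),
$$|x_i|^\nu r(x_i)=h^\nu\operatorname{sign}\ell_i.$$
These signs are positive at the nodes adjacent to $0$ and alternate as we move outwards. If all nodes have one sign, this locates all $t$ zeros of $r$ between nodes. Otherwise it locates $t-1$ zeros. Any remaining zero is then real, and by parity it does not lie between the two nodes adjacent to $0$. In either case all zeros $z_l$ are real, and a node separates each of them from $0$.

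Let $J$ be the maximal interval around $0$ on which $r>0$, and let $\sigma=r'(0)=-\sum_l1/z_l$. On $J$ we have $r(x)=\prod_l(1-x/z_l)\le e^{\sigma x}$. If $\sigma\ne0$, some zero has sign opposite to $\sigma$, and hence so does some node $x_i\in J$. Therefore
$$h^\nu\le|x_i|^\nu e^{-|\sigma x_i|}\le\Big(\frac{\nu}{e|\sigma|}\Big)^\nu,\qquad\text{that is,}\qquad|\sigma|\le\frac\nu{eh}.$$
For $x\in J$ with $|x|\le3h/4$ we obtain $r(x)\le e^{3\nu/(4e)}<(4/3)^\nu$, so $x$ is not a node. Consequently $r$ has no zero in $[-3h/4,3h/4]$, and the desired bound holds on that whole interval. At the remaining points of $\Sigma$ it follows from $|r(x)|\le(h/|x|)^\nu$. ■

### 2.4. From MR to Arbitrary Algorithms

An algorithm with $t$ products receives $y$, adaptively chooses $q_1,\dots,q_t$, observes each $Kq_j$, and returns $\hat\alpha$. It may be randomized. The idea of reducing such algorithms to Krylov methods by a random rotation is due to Chewi et al. (2024), and was refined by Dereziński et al. (2026). Their hard matrices repeat eigenvalues many times, which would destroy a bound on the index. We instead hide a single copy of the hard matrix among positive eigenvalues.

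**Proposition 5** *Let $D$ be a symmetric $n\times n$ matrix, $b\in\mathbb R^n$, $t\ge0$ and $\delta>0$. There is a diagonal $B$ with entries in $[\frac12,1]$ such that the following holds. If $Q$ is a Haar orthogonal matrix, $K=Q(D\oplus B)Q^\top$ and $y=Q(b\oplus0)$, then every algorithm with $t$ products satisfies*
$$\|y-K\hat\alpha\|\ge(1-\delta)\rho_{t+1}(D,b)$$
*with probability at least $1-\delta$.*

**Proof** Let $B$ have $N$ equally spaced entries, put $A=D\oplus B$, and identify $b$ with $b\oplus0$. Fix the random seed of the algorithm. Set $q_{t+1}=\hat\alpha$ and
$$V_j=\operatorname{span}\{y,q_1,Kq_1,\dots,q_j,Kq_j\}.$$

We reveal $Q$ only as it is needed. After $j$ products, $Q^\top$ is fixed on $V_j$. Conditionally on the past, it is a Haar isometry from $V_j^\perp$ onto $(Q^\top V_j)^\perp$. Hence the component of $q_{j+1}$ orthogonal to $V_j$ is mapped to a uniformly random direction in $(Q^\top V_j)^\perp$. We generate this direction by projecting a fresh Gaussian vector $g_{j+1}\sim\mathcal N(0,I/N)$. Thus $Q^\top q_{j+1}\in Q^\top V_j+\mathbb Rg_{j+1}$, and by induction
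$$Q^\top V_j\subset\operatorname{span}\{A^lb,\ A^lg_i:\ 0\le l\le j,\ 1\le i\le j\}.$$
It follows that $Q^\top(y-K\hat\alpha)\in r(D)b+G$ for some $r\in\mathcal R_{t+1}$, where
$$G=\operatorname{span}\{A^lg_i:\ 0\le l\le t+1,\ 1\le i\le t+1\}.$$

Let $N\to\infty$. The Gram matrix of the vectors $A^lg_i$ converges in probability to a block diagonal matrix. Each block is a moment matrix of the uniform distribution on $[\frac12,1]$, so the limit is positive definite. The first $n$ coordinates of these vectors tend to $0$. Therefore the smallest angle $\vartheta$ between $G$ and $\mathbb R^n\oplus0$ tends to $\pi/2$ in probability. The law of $\vartheta$ does not depend on the algorithm, and the residual is at least $\|r(D)b\|\sin\vartheta$. ■

## 3. Exact Convergence Bounds in Pontryagin Spaces

We begin by describing the worst spectrum. For $v>0$, parametrize $[-v,1]$ by
$$x(\theta)=-v+(1+v)\sin^2(\theta/2),\qquad0\le\theta\le\pi.\tag{2}$$
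The origin corresponds to the angle $\theta_0$ with $\tan^2(\theta_0/2)=v$, and $x'(\theta_0)=\sqrt v$.

**Definition 6 (Chebyshev configuration)** *For integers $0\le\kappa<n$, take $v=\tan^2\frac{(2\kappa+1)\pi}{4n}$ in (2) and set*
$$P_{n,\kappa}(x(\theta))=\cos n\theta,\qquad S_{n,\kappa}=\{x(j\pi/n):1\le j\le n\}.$$

Exactly $\kappa$ points of $S_{n,\kappa}$ are negative. Moreover $P_{n,\kappa}(0)=0$ and $|P_{n,\kappa}'(0)|=n/\sqrt v$. Thus $r_0(x)=P_{n,\kappa}(x)/(xP_{n,\kappa}'(0))$ belongs to $\mathcal R_{n-1}$ and satisfies
$$|x\,r_0(x)|\le\sqrt v/n\quad\text{on }[-v,1].\tag{3}$$
The next theorem says that $\kappa$ negative eigenvalues, placed as badly as possible, are exactly as hard as the whole interval $[-v,0]$.

**Theorem 7 (Tangent law)** *Let $K$ have index at most $\kappa\le t$ and no eigenvalue above $u>0$. If $y=K\alpha$, then*
$$\rho_t(K,y)\le\frac{u\,\|\alpha\|}{t+1}\tan\frac{(2\kappa+1)\pi}{4(t+1)}.$$
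*Equality holds for some $\alpha\ne0$ when $K$ is diagonal with entries $uS_{t+1,\kappa}$. This matrix has norm $u$ if $2\kappa\le t$.*

No assumption is made on the size of the negative eigenvalues.

**Proof** Scale to $u=1$, and write $n=t+1$ and $\Lambda=\Lambda_1$. The bound increases with $\kappa$. By Lemma 3 it therefore suffices to show that a set $S$ of exactly $\kappa$ negative nodes and $p=n-\kappa\ge1$ nodes in $(0,1]$ satisfies
$$\Lambda(S)\ge n\cot\frac{(2\kappa+1)\pi}{4n}=n\tan\frac{(2p-1)\pi}{4n}.\tag{4}$$
We fix $p$ and use induction on $\kappa$. The last expression shows that the right side decreases as $\kappa$, and with it $n$, increases.

*Existence of a minimizer.* In the variables $s_i=1/x_i$,
$$\Lambda=\sum_i\frac{|s_i|^n}{\prod_{j\ne i}|s_i-s_j|}\ \ge\ 2^{1-n}\max_i|s_i|.$$
A minimizing sequence is thus bounded in these variables, and we may assume that it converges. Two coordinates cannot share a nonzero limit, since their terms would diverge.

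Suppose that exactly $l\ge1$ coordinates tend to $0$. They are negative, because positive coordinates are at least $1$. In particular this cannot happen for $\kappa=0$. Discard the corresponding terms. The other terms converge to those of $\Lambda$ for a set with $p$ positive and $\kappa-l$ negative nodes, and (4) follows from the induction hypothesis.

We may therefore assume that the minimum is attained, at $x_1<\dots<x_n$. Since $\Lambda$ is homogeneous of degree $-1$, we have $x_n=1$.

*Stationarity.* Put $c_i=\ell_i/x_i\ne0$. By (1), every polynomial $P$ of degree at most $n$ with $P(0)=0$ satisfies
$$P'(0)=\sum_ic_iP(x_i).\tag{5}$$
Choose $P$ with $P(x_i)=\operatorname{sign}c_i$, so that $P'(0)=\Lambda$. Identity (5) holds for all positions of the nodes. Differentiate it with respect to $x_j$, keeping $P$ fixed. At the minimizer this gives
$$0=\frac{\partial\Lambda}{\partial x_j}+c_jP'(x_j).$$
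Hence $P'(x_j)=0$ for every $j<n$.

*Identification.* The nonzero polynomial $P'$ has the $n-1$ zeros $x_1,\dots,x_{n-1}$, so $\deg P=n$. The polynomial $1-P^2$ has double zeros at these points and also vanishes at $1$. Comparing degrees and leading coefficients, we find a real $v$ with
$$n^2(1-P^2)=(1-x)(x+v)P'^2.$$
At $x=0$ this reads $n^2=v\Lambda^2$, so $v>0$. Differentiating and cancelling $P'$ gives Chebyshev's differential equation on $[-v,1]$, whose polynomial solutions form a one-dimensional space. Since $|P(1)|=1$, we get $P(x(\theta))=\pm\cos n\theta$, and so $x_j=x(j\pi/n)$.

The origin is a zero of $P$ with exactly $\kappa$ nodes to its left. Hence $\theta_0=(2\kappa+1)\pi/(2n)$ and $\Lambda=n/\sqrt v=n\cot(\theta_0/2)$. This proves (4).

*Equality.* With $W(x)=\prod_j(x-x_j)$ we have $c_i=-W(0)/(x_i^2W'(x_i))$, so the $c_i$ always alternate in sign. On $S_{n,\kappa}$ the values of $P_{n,\kappa}$ are $\pm1$ and alternate too. By (5), $\Lambda(S_{n,\kappa})=|P_{n,\kappa}'(0)|$, which is equality in (4). The proof of Lemma 3 supplies $\alpha$. Finally, $v\le1$ when $2\kappa\le t$. ■

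**Corollary 8** *Let $2\kappa\le t$. Consider the problems $y=K\alpha$, of all dimensions, with $\|K\|\le1$, $\|\alpha\|\le1$ and index at most $\kappa$. The best worst-case expected residual of a randomized algorithm with $t$ products lies between*
$$\frac1{t+2}\tan\frac{(2\kappa+1)\pi}{4(t+2)}\qquad\text{and}\qquad\frac1{t+1}\tan\frac{(2\kappa+1)\pi}{4(t+1)}.$$
*After $2t$ steps, the residual of MR-II is at most $10/3$ times the second number.*

**Proof** The upper bounds follow from Theorem 7 and Proposition 4. For the lower bound, apply Proposition 5 to the extremal problem on $S_{t+2,\kappa}$. The padding changes neither the index nor the norms. ■

For fixed $\kappa$ and high accuracy, a Pontryagin space thus costs $\sqrt{2\kappa+1}$ times as many steps as a Hilbert space in the worst case. A multiquadric Gram matrix has one positive eigenvalue (Micchelli, 1986), so after a change of sign the factor is at most $\sqrt3$. The planar thin plate spline $r^2\log r$ has index at most $3$, giving at most $\sqrt7$.

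This gain requires adaptivity. A method whose polynomial $r$ is fixed in advance, such as Landweber–Fridman iteration with any prescribed step sizes, must allow for an eigenvalue anywhere in $[-1,1]$ as soon as $\kappa\ge1$. By Bernstein's inequality its worst residual is $\max_{[-1,1]}|xr(x)|\ge1/(t+1)$.

## 4. Application to Spline Smoothing

Stabilizing the regularized squared loss leads to a system with matrix $K+\lambda I$ (Ong et al., 2004, Section 4.2). Its index counts only the eigenvalues of $K$ below $-\lambda$, so it can be small even when that of $K$ is large. We now find the cost of solving such a system when it is invertible.

### 4.1. Removing a Negative Eigenvalue

We use polynomial preconditioning (Ashby et al., 1989). The device of placing individual zeros with low-degree Chebyshev factors is also familiar from work on approximate degree (Sherstov, 2020).

**Lemma 9** *For $0<v\le u$ there is a polynomial $\phi$ of degree at most $4\sqrt{u/v}$ such that $\phi(0)=\phi'(0)=0$, $\phi(-v)=1$, $\phi\ge1$ on $(-\infty,-v]$, and*
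$$\tfrac1{1600}\min\{1,x^2/v^2\}\le\phi(x)\le1\quad\text{on }[-v,u].$$

**Proof** Let $s=\lceil2\sqrt{u/v}\rceil$, and define the Fejér polynomial $F$ by
$$F(u\sin^2\theta)=\frac{\sin^2s\theta}{s^2\sin^2\theta}.$$
It has degree $s-1$ and equals $\prod_l(1-x/z_l)$, with all $z_l\in(0,u]$. Also
$$\sum_l\frac1{z_l}=\frac{s^2-1}{3u}\in\Big[\frac1v,\frac3v\Big].$$
On the negative axis, $F$ is decreasing and $1+|x|/v\le F(x)\le e^{3|x|/v}$. In particular $1\le F(-v)-1\le20$.

On $[0,u]$ we have $0\le F\le1$. Up to the first zero, $F(x)\le e^{-x/v}$. Beyond it, $F\le(s\sin(\pi/s))^{-2}\le\frac14$. Hence $1-F(x)\ge\frac12\min\{1,x/v\}$ on $[0,u]$. The polynomial $\phi=(1-F)^2/(F(-v)-1)^2$ has all the stated properties. ■

For an eigenvalue $\mu<-v$, the factor $1-\phi(x)/\phi(\mu)$ vanishes at $\mu$ and takes values in $[0,1]$ on $[-v,u]$.

### 4.2. The Number of Steps

Let $t^*(\kappa,c,L)$ be the least $t$ such that $\rho_t(A,y)\le e^{-L}\|y\|$ for all $y$ and all symmetric $A$ with index at most $\kappa$ and condition number at most $c$.

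**Theorem 10** *Uniformly in $\kappa\ge0$, $c\ge2$ and $L\ge\log2$,*
$$t^*(\kappa,c,L)\asymp\min\Big\{cL,\ \sqrt{cL(L+\kappa)}\Big\}.$$
*The same order holds for MR-II. A randomized algorithm that reaches this accuracy with a fixed positive probability on every such system needs at least $t^*-1$ products.*

**Proof** Scale the spectrum into $\{1/c\le|x|\le1\}$.

*Upper bound.* Take $v=\min\{1,(L+\kappa)/(cL)\}\ge1/c$ and $u=1$ in Lemma 9. At the eigenvalues in $[-v,1]$, the values of $\phi$ lie in $[(40cv)^{-2},1]$. The Chebyshev polynomial of that interval gives an $R$ of degree $O(cvL)$, with $R(0)=1$ and $|R|\le e^{-L}$ on the interval. Put
$$r=R(\phi)\prod_{\mu<-v}\Big(1-\frac{\phi}{\phi(\mu)}\Big),$$
where the product runs over eigenvalues. Then $r(0)=1$, $r'(0)=0$, and $|r|\le e^{-L}$ on the spectrum. If $v=1$, the product is empty and the degree is $O(cL)$. Otherwise the degree is
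$$O\big(v^{-1/2}(cvL+\kappa)\big)=O\big(\sqrt{cL(L+\kappa)}\big).$$

*Lower bound.* We use Chebyshev's inequality: a polynomial of degree at most $d$ that is bounded by $1$ at the $d+1$ extreme points of $T_d$ is bounded by $T_d$ on $(1,\infty)$. Applied on $[1/c,1]$, it gives the classical bound $t^*\gtrsim\sqrt c\,L$. This settles the cases $\kappa\le4L$ and $c\le24$. In the remaining case set
$$d=\min\{\kappa-1,\lfloor cL/8\rfloor\},\qquad s=\big\lfloor\sqrt{cL/(2d)}\big\rfloor.$$
Then $d\ge L$, $s\ge2$, $s^2\le c$, and $sd\gtrsim\min\{cL,\sqrt{cL\kappa}\}$. Since $\kappa>4L$, it suffices to prove $t^*>sd$.

We average over the inverse image of a polynomial, in the manner of Totik (2001). In (2) take $v=\tan^2(\pi/(2s))\le1$, and define $Z(x(\theta))=-\cos s\theta$. The polynomial $Z$ has degree $s$ and is monotone on $[-v,0]$. It has a nondegenerate maximum $Z(0)=1$. Since $|T_s''|\le s^4/3$ on $[-1,1]$,
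$$1-Z(x)\le s^4x^2\quad\text{on }[-v,1].\tag{6}$$
Let $\omega(x)=(1-Z(x))/(|Z''(0)|x^2)$. This is a polynomial of degree $s-2$, nonnegative on $[-v,1]$, with $\omega(0)=\frac12$. For any polynomial $r$ put
$$\tilde r(w)=\sum_{Z(x)=w}\omega(x)r(x),$$
counting roots with multiplicity.

The sum is symmetric in the roots, so $\tilde r$ is a polynomial in $w$. The roots are $O(|w|^{1/s})$ at infinity, so $\deg\tilde r\le(\deg r+s-2)/s$. At $w=1$ only the double root $0$ contributes, which gives $\tilde r(1)=r(0)$. Taking $r=1$ shows that the weights sum to $1$ for every $w$. For $w\in[-1,1]$ all roots lie in $[-v,1]$, so $\tilde r(w)$ is a convex combination of values of $r$ on $Z^{-1}(w)$.

Put $\delta=s^4/c^2\le1$. Let $w_0,\dots,w_d$ be the extreme points of $T_d$ transplanted to $[-1,1-\delta]$, and let $\Sigma=Z^{-1}\{w_0,\dots,w_d\}$. By (6), $\Sigma\subset\{1/c\le|x|\le1\}$. It has $d+1\le\kappa$ negative points. If $r\in\mathcal R_{sd}$, then $\deg\tilde r\le d$ and $\tilde r(1)=1$. Using $\frac{2+\delta}{2-\delta}\le\cosh(2\sqrt\delta)$, we obtain
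$$\max_\Sigma|r|\ \ge\ \max_i|\tilde r(w_i)|\ \ge\ T_d\Big(\frac{2+\delta}{2-\delta}\Big)^{-1}\ >\ e^{-2ds^2/c}\ \ge\ e^{-L}.$$
Lemma 3 gives $t^*>sd$.

For the last claim, apply Proposition 5 to a system with $\rho_{t^*-1}(A,y)>e^{-L}\|y\|$. As $c\ge2$, the padded system belongs to the same class. ■

## 5. Iteration in General Kreĭn Spaces

When the index is infinite, only finitely many negative eigenvalues are worth removing in $t$ steps. We now determine how many.

### 5.1. The Effective Index

Let $(u_j)$ and $(v_j)$ be nonincreasing nonnegative sequences. Let $\mathcal C$ be the class of all $K$ whose $j$th largest positive eigenvalue is at most $u_j$, and whose $j$th most negative eigenvalue is at least $-v_j$, for every $j$. Fix $t\ge1$. Replacing $K$ by $-K$ if necessary, we assume $u_t\ge v_t$. We exclude the trivial case $u_t=0$.

**Definition 11 (Effective index)** $\kappa_t=\min\{j\ge1:\ v_j\le(j/t)^2u_t\}$.

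Our sign convention ensures that $\kappa_t\le t$.

**Theorem 12** *For all such sequences,*
$$\sup_{K\in\mathcal C}E_{8t}(K)\le\frac54\,\frac{\kappa_tu_t}{t^2},\qquad\sup_{K\in\mathcal C}E_{t-1}(K)\ge\frac1{11}\,\frac{\kappa_tu_t}{t^2}.$$

**Proof** Write $u=u_t$ and $q=\kappa_t$. We use $z\le\tan z\le4z/\pi$ on $[0,\pi/4]$.

For the upper bound, take Definition 6 with $n=2t+1$ and $\kappa=\min\{2q,t\}$, and scale it by $u$. The resulting interval $[-v,u]$ satisfies
$$\frac qt\le\sqrt{\frac vu}\le\min\Big\{1,\frac{5q}{2t}\Big\}.$$
By (3), some $r_0\in\mathcal R_{2t}$ has $|xr_0(x)|\le\sqrt{uv}/(2t+1)\le\frac54qu/t^2$ on this interval. Fewer than $t$ eigenvalues exceed $u$. Fewer than $q$ lie below $-v$, because $v\ge v_q$. With $\phi$ from Lemma 9, the polynomial
$$r_0(x)\prod_{\mu>u}\Big(1-\frac{x^2}{\mu^2}\Big)\prod_{\mu<-v}\Big(1-\frac{\phi(x)}{\phi(\mu)}\Big)$$
vanishes at all these eigenvalues. Its modulus is at most $|r_0|$ on $[-v,u]$, and its degree is at most $2t+2t+q\cdot4t/q=8t$.

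For the lower bound, let $\kappa=\lfloor(q-1)/2\rfloor$, so that $q/2\le2\kappa+1\le q\le t$. Let $K$ be diagonal with entries $\frac u4S_{t,\kappa}$. It has at most $t$ positive eigenvalues, all below $u_t$. If $\kappa\ge1$, its $\kappa$ negative eigenvalues have modulus at most
$$\frac u4\Big(\frac qt\Big)^2\le u\Big(\frac{q-1}t\Big)^2<v_{q-1}\le v_\kappa.$$
Thus $K\in\mathcal C$. Theorem 7 gives
$$E_{t-1}(K)=\frac u{4t}\tan\frac{(2\kappa+1)\pi}{4t}\ge\frac{\pi}{32}\frac{qu}{t^2}.\qquad\blacksquare$$

### 5.2. Kernels with a Positive Decomposition

Let $k=k_+-k_-$ be the kernel of an RKKS, and put $\bar k=k_++k_-$. For data $\xi_1,\dots,\xi_m$ set
$$K_{ij}=\frac1mk(\xi_i,\xi_j),\qquad\hat M=\frac1m\sum_i\bar k(\xi_i,\xi_i).$$
For i.i.d. data, the mean of $\hat M$ is the constant in the Rademacher bound of Ong et al. (2004, Proposition 10). The same quantity controls the iteration count, although the iteration never uses the decomposition.

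**Corollary 13** *If the negative part of the RKKS has dimension $\kappa\le\infty$, then*
$$E_{8t}(K)\le\frac54\,\hat M\,\frac{\min\{\kappa+1,t\}}{t^3}.$$
*Over all such kernels and samples, this is sharp up to an absolute constant.*

**Proof** We have $-K_-\preceq K\preceq K_+$, where $K_\pm$ are the normalized Gram matrices of $k_\pm$. Their traces are at most $\hat M$, and $K_-$ has rank at most $\kappa$. So we may take $u_j=\hat M/j$, with $v_j=u_j$ for $j\le\kappa$ and $v_j=0$ otherwise. Then $\kappa_t\le\min\{\kappa+1,t\}$, and Theorem 12 applies.

For sharpness, note that every symmetric matrix is the normalized Gram matrix of a kernel on a finite set. Its spectral decomposition makes $\hat M$ equal to the trace norm. The extremal matrix of Theorem 7 for $8t$ steps and index $\min\{\kappa,4t\}$ has trace norm at most $(8t+1)u$, which gives the claim. ■

### 5.3. Illustration with Power Laws

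The hard matrix in Theorem 12 depends on $t$. For power laws, one fixed operator is hard at every step.

**Theorem 14** *Let $0<a\le b$, and let $K$ have eigenvalues $j^{-a}$ and $-j^{-b}$ for $j\ge1$. For every $\nu>0$,*
$$E_{t,\nu}(K)\asymp t^{-\nu(a+2)(b+1)/(b+2)},$$
*with constants depending on $a$, $b$ and $\nu$. The same holds for the worst residual of MR-II.*

**Proof** By Proposition 4, applied in both directions, it suffices to treat MR with $\nu=1$. Here $q=\kappa_t=\lceil t^{(a+2)/(b+2)}\rceil$, and Theorem 12 gives the upper bound.

For the lower bound, put $u=\eta t^{-a}$ and $v=u(q/t)^2$, where $\eta=\eta(a,b)$ is small. Then $v\le2^{b+2}\eta q^{-b}$. Given $r\in\mathcal R_t$, take $\phi$ from Lemma 9 and consider
$$P(x)=x\,r(x)\,(1-\phi(x))^q\,(1-x^2/u^2)^t.$$
We have $\deg P\le8t$ and $P'(0)=1$, and $|P(x)|\le|xr(x)|$ on $[-v,u]$.

Write $x(\theta)=-v+(u+v)\sin^2(\theta/2)$ and $g(\theta)=P(x(\theta))$. Let $H=\max|g|$ be attained at $\theta^*\in[0,\pi]$. Bernstein's inequality gives $|g^{(l)}|\le(8t)^lH$ for all $l$. With $l=1$, at the angle where $x=0$, it gives $H\ge\sqrt{uv}/(8t)$.

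The function $g$ vanishes to order at least $2q$ at $0$, and to order at least $2t$ at $\pi$. Taylor's formula and $l!\ge(l/e)^l$ therefore yield
$$\theta^*\ge\frac q{4et},\qquad\pi-\theta^*\ge\frac1{4e}.$$
On the window $|\theta-\theta^*|\le1/(16t)$ we have $|g|\ge H/2$ and
$$0.3\,\theta^*\le\theta\le\min\{2\theta^*,\pi-0.02\}.$$
Hence $x'(\theta)\gtrsim u\theta^*$ and $v+|x(\theta)|\lesssim u(\theta^*)^2$ on the window. Its image is an interval $J\subset[-v,u]$ whose midpoint $x$ satisfies
$$|J|\gtrsim\sqrt{u(v+|x|)}\,/\,t.$$

We compare this length with the gaps in $\Sigma$. Below, $C$ depends only on $a$ and $b$.

- If $x\ge0$, then $\operatorname{dist}(x,\Sigma)\le Cx^{1+1/a}\le C\eta^{1/a}\sqrt{ux}/t$.
- If $x<0$, then $\operatorname{dist}(x,\Sigma)\le Cv^{1+1/b}\le C\eta^{1/b}v/q=C\eta^{1/b}\sqrt{uv}/t$.

For small $\eta$, the interval $J$ thus contains an eigenvalue. Consequently
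$$\sup_\Sigma|xr(x)|\ge H/2\ge\eta\,q\,t^{-a-2}/16,$$
and Lemma 3 completes the proof. ■

For $\nu=1$ the exponent equals $a+1$ when $b=a$. It increases to $a+2$, the exponent for positive operators, as $b\to\infty$. A negative part with any polynomial decay therefore changes the exponent, however small it is compared with the positive part.

## 6. Conclusion

The negative index of a kernel has an exact algorithmic price, given by the tangent law. The number of iterations grows as the square root of the index until it reaches that of an unrestricted indefinite problem. MR attains the optimum without knowing the index or the decomposition, and MR-II does so up to constants. In general Kreĭn spaces the same rule holds with an effective index.

The lower bounds of Sections 3 and 4 apply to all randomized matrix-vector algorithms, while those of Section 5 apply to methods whose iterates stay in the Krylov space of $y$. We have not determined the exact constant for MR-II or the effect of rounding errors.
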